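\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Exact Coverage in\\ Distribution-Free Inference for GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation methods, such as ScoPe, give confidence regions for GARCH parameters an exact coverage probability under an unknown noise law. We determine what exactness, and each degree of approximate exactness, costs in size. Suppose that the initial conditions are known and that the noise satisfies $\E[\eps^2;\eps^2>x]\le u(x)$ for a given nonincreasing $u$. With $n$ observations, the smallest two-sided coverage error compatible with radius $\rho$ is, up to constant factors in $\rho$,
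\[
\textstyle\prod_{1\le j\le n\rho^2}\min\{1,\,u(n\rho/j)/\rho\}.
\]
The lower bound holds for all randomized regions, at interior parameters and at true noise laws which are smooth in scale and have tail at most $u/2$. The matching region does not use $u$. Its coverage bound holds in finite samples, and its radius bound holds asymptotically for stationary, identifiable processes whose noise has a fourth moment. Under these conditions, a consistent region can be exact only if $u$ forces the noise to be bounded. It can have exponentially small coverage error if and only if $\int_1^\infty x^{-2}\log_+(1/u(x))\,dx=\infty$. For sub-Gaussian noise, an error $\eta_n\to0$ is compatible with consistency if and only if $\log(1/\eta_n)=o(n\log n)$.
\end{abstract}

\section{INTRODUCTION}

The {\em GARCH} models of Engle (1982) and Bollerslev (1986) describe time series whose variance reacts to past shocks. The law of their driving noise is rarely known, which makes {\em distribution-free} confidence regions attractive. Cs\'aji (2016) introduced such a method, called {\em ScoPe}, which recomputes the score along trajectories generated from permuted residuals. Like the Sign-Perturbed Sums regions for linear systems (Cs\'aji et al., 2015), ScoPe is {\em exact}: its coverage probability equals the nominal level, rather than merely exceeding it. Its ability to exclude false parameters was studied only by experiments.

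There is an obstacle to excluding them. The {\em scale} of the volatility is separated from that of the noise only by the convention $\E[\eps_t^2]=1$ (see, e.g., Drost and Klaassen, 1997). In one direction of the parameter space we therefore face a nonparametric problem about a mean, which has no useful solution without tail assumptions (Bahadur and Savage, 1956; Bertanha and Moreira, 2020). If coverage only has to be {\em at least} nominal, a bound on the tails removes the difficulty. The attainable widths for i.i.d.\ means are studied by Romano and Wolf (2000), Devroye et al.\ (2016) and Hammouda et al.\ (2026), among others.

Less is known when coverage must be close to nominal {\em from both sides}. The closest earlier result is due to Hoeffding (1977): for rich i.i.d.\ families with a prescribed mean and unbounded support, bounded symmetric unbiased estimators of zero are trivial, and so exactly similar tests have no power. This concerns zero error only. The minimax study of {\em coverage error} was started by Hall and Jing (1995), and Calonico et al.\ (2022) developed it for Wald-type intervals in nonparametric regression. These works obtain polynomial error rates by Edgeworth expansions. To our knowledge, the trade-off between coverage error and size over all procedures has not been determined in the literature, even for an i.i.d.\ mean.

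Here, we determine this trade-off for the full parameter vector of a GARCH($p,q$) model with known initial conditions. One product formula describes it for every tail bound and all radii between $n^{-1/2}$ and a constant. Theorem \ref{lower} is the lower bound, for true noise laws that are smooth in scale and lie well inside the tail class. Theorem \ref{upper} attains it, up to a constant factor in the radius, for stationary, identifiable processes whose noise has a fourth moment. Both proofs use outliers of many sizes at once. For Gaussian tails all dyadic sizes contribute comparably, which is why a consistent region can have a coverage error far below $e^{-n}$.

\section{GARCH MODELS}

Fix orders $p\ge1$ and $q\ge0$. Let $\mathcal O$ be the set of vectors $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ with positive entries and $\sum_j\beta_j<1$. Given data $X_1,\dots,X_n$, the fitted variances and the {\em squared residuals} are
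\begin{equation}\label{rec}
\widehat\sigma_t^2(\theta)\triangleq\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\widehat\sigma_{t-j}^2(\theta),
\qquad Z_t(\theta)\triangleq X_t^2/\widehat\sigma_t^2(\theta).
\end{equation}
Under $\PP_{\theta,F}$ the data are generated by $X_t=\widehat\sigma_t(\theta)\eps_t$, where $\{\eps_t\}$ is i.i.d.\ with law $F$, so that $Z_t(\theta)=\eps_t^2$. A {\em noise law} is a law with mean zero and variance one. The true parameter and noise law are $\theta^*$ and $F_0$. We assume throughout:
\begin{itemize}
\item[(M1)] {\em The parameter set $\Theta\subset\mathcal O$ is compact, and $\theta^*$ is in its interior.}
\item[(M2)] {\em The values $X_0,\dots,X_{1-p}$ are known constants, and $\widehat\sigma_0^2(\theta),\dots,\widehat\sigma_{1-q}^2(\theta)$ are known, nonnegative, continuous functions of $\theta$.}
\end{itemize}
Moving in the {\em scale direction} means replacing $\theta$ by
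\[
\theta^{[c]}\triangleq(c\omega,c\alpha_1,\dots,c\alpha_p,\beta_1,\dots,\beta_q),\qquad c>0.
\]

Two further assumptions are used only to bound the radius of our construction.
\begin{itemize}
\item[(U1)] {\em The model $(\theta^*,F_0)$ has a strictly stationary solution, i.e., its top Lyapunov exponent is negative. The polynomials $\sum_i\alpha_i^*z^i$ and $1-\sum_j\beta_j^*z^j$ have no common root.}
\item[(U2)] {\em Under $F_0$, the variable $\eps_t^2$ is nondegenerate and $\E[\eps_t^4]<\infty$.}
\end{itemize}
Let $\{\widetilde X_t\}$ be the stationary solution driven by the same noise, extended to all integer times. Let $h_t(\theta)$ be the stationary solution of the recursion in (\ref{rec}) with input $\{\widetilde X_t\}$. It is a function of $\widetilde X^2_{t-1},\widetilde X^2_{t-2},\dots$, it is smooth in $\theta\in\mathcal O$, and $h_t(\theta^{[c]})=c\,h_t(\theta)$. Under (U1) and (U2) the following facts are standard (Berkes et al., 2003; Francq and Zako\"ian, 2004).
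\begin{itemize}
\item[(G1)] {\em The supremum of $\|\nabla\log h_0(\theta)\|$ over a compact subset of $\mathcal O$ has finite moments of all orders.}
\item[(G2)] {\em If $h_0(\theta)=h_0(\theta^*)$ a.s., then $\theta=\theta^*$. If $v\tr\nabla h_0(\theta^*)=0$ a.s., then $v=0$.}
\item[(G3)] {\em For some $\kappa<1$, both $|X_t^2-\widetilde X_t^2|$ and $\sup_\Theta|\log\widehat\sigma_t^2(\theta)-\log h_t(\theta)|$ are a.s.\ $O(\kappa^t)$.}
\end{itemize}
In (G3), the first difference is propagated by a matrix product with negative Lyapunov exponent. The second bound follows because (\ref{rec}) is exponentially stable, and $\omega$ is bounded below, uniformly on $\Theta$.

\section{COVERAGE ERROR AND RADIUS}

The {\em tail} of a law $F$ is $u_F(x)\triangleq\E_F[\eps^2\,\mathbb I(\eps^2>x)]$, for $x\ge1$. Given a nonincreasing $u:[1,\infty)\to[0,\infty)$, let $\mathcal F_u$ be the class of noise laws with $u_F\le u$. The choice $u\equiv2$ imposes no restriction.

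Fix a nominal level $1-\delta\in(0,1)$. A {\em region} $\widehat\Theta_n\subseteq\Theta$ may depend on the data and on independent randomization, with each event $\{\theta\in\widehat\Theta_n\}$ measurable. Its {\em coverage error} and {\em radius} are
\[
\eta_u(\widehat\Theta_n)\triangleq\sup_{\theta\in\Theta,\,F\in\mathcal F_u}\bigl|\PP_{\theta,F}(\theta\in\widehat\Theta_n)-(1-\delta)\bigr|,
\qquad
\rad(\widehat\Theta_n)\triangleq\sup_{\theta\in\widehat\Theta_n}\|\theta-\theta^*\|.
\]
The empty set has radius zero, and statements about suprema are in outer probability where necessary. A region is {\em exact} if its coverage error is zero. A sequence of regions is {\em consistent} if the radius tends to zero in $\PP_{\theta^*,F_0}$-probability.

The function that links the two quantities is
\begin{equation}\label{En}
\mathcal E_n(\rho)\triangleq\prod_{1\le j\le n\rho^2}\min\Bigl\{1,\frac{u(n\rho/j)}{\rho}\Bigr\},\qquad n^{-1/2}\le\rho\le1.
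\end{equation}
It is nonincreasing in $\rho$. To interpret it, note that $j$ squared innovations of size $n\rho/j$ shift the sample second moment by about $\rho$. The $j$th factor is the fraction of such a shift that the class allows outliers of this size to produce in expectation.

\section{LOWER BOUND}

Write $H^2(F,G)\triangleq\int(\sqrt{dF}-\sqrt{dG})^2$. We need two assumptions on the true noise.
\begin{itemize}
\item[(L1)] {\em It lies well inside the class: $u_{F_0}\le u/2$.}
\item[(L2)] {\em It is smooth in scale: there is $I<\infty$ such that, for $\eps\sim F_0$ and all $c>0$, the laws of $\eps$ and $\sqrt c\,\eps$ satisfy $H^2\le I\log^2c$.}
\end{itemize}
Assumption (L2) holds if the Fisher information for scale is finite, as it is for Gaussian, logistic, Laplacian and Student noise. Stationarity is not assumed.

\begin{theorem}\label{lower}
Assume (M1), (M2) and (L2), and let $\gamma\in(0,1)$. There are $C=C(\gamma,I)\ge2$ and $r_0\in(0,1/C]$, neither depending on $n$ or $u$, with the following property. If (L1) holds, $n^{-1/2}\le r\le r_0$ and $\mathcal E_n(Cr)>0$, then every region contains the false parameter $\theta_r\triangleq(\theta^*)^{[1/(1-r)]}$ with probability
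\[
\PP_{\theta^*,F_0}(\theta_r\in\widehat\Theta_n)\ \ge\ 1-\delta-\gamma-\frac{\eta_u(\widehat\Theta_n)}{\mathcal E_n(Cr)}.
\]
\end{theorem}

\subsubsection*{Proof of Theorem \ref{lower}}
The probability of covering $\theta_r$ is a polynomial in the noise law. It is nearly constant on $\mathcal F_u$, and we extrapolate it to a law of variance $1-r$. Polynomial approximation is a familiar source of lower bounds (Lepski et al., 1999). The point here is to use one variable for each dyadic outlier size, with a degree inversely proportional to that size.

Choose $B\ge\max\{1,578I\}$ with $0.93^B\le\gamma/4$. Then choose $A\ge4B$ with $(2+16e^2)/A\le\gamma/4$, and set $C\triangleq2A$. Take $r_0\le1/C$ so small that $\theta_r\in\Theta$ for $r\le r_0$. Write $\eta$ for $\eta_u(\widehat\Theta_n)$, and let $F_1$ be the law of $\sqrt{1-r}\,\eps$, where $\eps\sim F_0$. Averaging out the randomization gives a function $\psi$, with $|\psi|\le1$, such that for every law $F$
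\[
\Pi(F)\triangleq\PP_{\theta_r,F}(\theta_r\in\widehat\Theta_n)-(1-\delta)=\int\psi\,dF^{\otimes n}.
\]
The integral defines $\Pi$ for complex measures too, whose total variation norm we denote by $\|\cdot\|$. We know that $|\Pi|\le\eta$ on $\mathcal F_u$.

\medskip\noindent{\em Step 1: reduction to $\Pi(F_1)$.}
Under $\PP_{\theta_r,F_1}$ we can write $X_t=\sqrt{v_t}\,\eps_t$ with $\eps_t\sim F_0$ and $v_t\triangleq(1-r)\widehat\sigma_t^2(\theta_r)$. As a function of the data, $v_t$ obeys the same recursion as $\widehat\sigma_t^2(\theta^*)$. By (M2), their initial values differ by at most some $\Delta_r$ which tends to zero with $r$. Hence $|\log v_t-\log\widehat\sigma_t^2(\theta^*)|\le\Delta_r\kappa_0^t/\omega^*$ for all data, where $\kappa_0\triangleq(\sum_j\beta_j^*)^{1/q}$, or $\kappa_0\triangleq0$ if $q=0$.

By (L2), the two conditional laws of $X_t$ have Hellinger affinity at least $1-I(\Delta_r\kappa_0^t/\omega^*)^2/2$. Integrating successively over $X_n,\dots,X_1$ shows that the joint laws satisfy $H^2\le I(\Delta_r/\omega^*)^2/(1-\kappa_0^2)$. After decreasing $r_0$, we get for all $n$ and all $r\in(0,r_0]$
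\begin{equation}\label{reduce}
\PP_{\theta^*,F_0}(\theta_r\in\widehat\Theta_n)\ge1-\delta-\gamma/2-|\Pi(F_1)|.
\end{equation}

\medskip\noindent{\em Step 2: a box of admissible laws.}
Let $\bar m\ge0$ be the least integer with $2^{\bar m}\ge Bnr^2$. For $0\le\ell\le\bar m$ put
\[
x_\ell\triangleq\frac{Anr}{2^\ell}\ge2,\qquad
w_\ell\triangleq\frac r{x_\ell-1+r}\le\frac{2r}{x_\ell}=\frac{2^{\ell+1}}{An},\qquad
G_\ell\triangleq(1-w_\ell)F_1+w_\ell\,\mathrm{Unif}\{\pm\sqrt{x_\ell}\}.
\]
Each $G_\ell$ is a noise law, and its tail at $y$ is at most $u(y)/2+2r\,\mathbb I(x_\ell>y)$.

If $u(x_\ell)\ge4r$ for some $\ell\le\bar m$, let $m$ be the least such index. Otherwise let $m\triangleq\bar m+1$ and $G_m\triangleq F_0$. For $0\le\ell<m$ define
\[
D_\ell\triangleq G_\ell-G_{\ell+1},\qquad s_\ell\triangleq2^{\ell-m}\,\frac{u(x_\ell)}{4r},
\qquad\text{and let}\quad F(z)\triangleq G_m+\sum_{\ell<m}z_\ell D_\ell.
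\]
Since $\mathcal E_n(Cr)>0$, we have $u(x_\ell)\ge u(Cnr)>0$. Thus $0<s_\ell<1/2$, and $s_\ell\le s_{\ell+1}/2$.

We claim that $F(z)\in\mathcal F_u$ whenever $z_\ell\in[s_\ell/2,s_\ell]$ for all $\ell$. Such $z_\ell$ are nondecreasing in $\ell$, so $F(z)$ is a mixture of $G_0,\dots,G_m$ in which $G_0,\dots,G_\ell$ have total weight $z_\ell$. Given $y\ge1$, take the largest $\ell\le\min\{m,\bar m\}$ with $x_\ell>y$. If there is none, the tail at $y$ is at most $u(y)/2$. Otherwise it exceeds $u(y)/2$ by at most $2rs_\ell$ if $\ell<m$, and by at most $2r$ if $\ell=m$. In both cases the excess is at most $u(x_\ell)/2\le u(y)/2$, which proves the claim.

Therefore the polynomial $Q(z)\triangleq\Pi(F(z))$ is bounded by $\eta$ on this box, while $Q(1,\dots,1)=\Pi(G_0)$.

\medskip\noindent{\em Step 3: extrapolation.}
Let $\mathcal I_\ell$ interpolate in $z_\ell$, with degree $d=2^\ell$, at equally spaced nodes $s_\ell/2=a_0<\dots<a_d=s_\ell$, and evaluate the interpolant at $z_\ell=1$. The absolute values of the Lagrange weights sum to at most
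\[
\Bigl(\frac{2d}{s_\ell}\Bigr)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}\le\Bigl(\frac{4e}{s_\ell}\Bigr)^d.
\]
Using $\sum_{\ell<m}(m-\ell)2^\ell\le2\sum_{\ell<m}2^\ell$, we obtain
\begin{equation}\label{interp}
|\mathcal I_0\cdots\mathcal I_{m-1}Q|\le\eta\prod_{\ell<m}\Bigl(\frac{64e\,r}{u(x_\ell)}\Bigr)^{2^\ell}\le\frac{\eta}{\mathcal E_n(Cr)}.
\end{equation}
For the last inequality, match the index $\ell$ with the factors $2^\ell\le j<2^{\ell+1}$ of (\ref{En}). For these, $x_\ell\le Cnr/j$ and $j<2^m\le4Bnr^2\le n(Cr)^2$. Moreover, $64e\le C$.

\medskip\noindent{\em Step 4: the extrapolation error.}
We have $\mathcal I_\ell z_\ell^k=1$ for $k\le d$. For $k>d$, Newton's remainder formula gives
\[
1-\mathcal I_\ell z_\ell^k=\prod_{i=0}^d(1-a_i)\sum_{k_0+\dots+k_d\le k-d-1}a_0^{k_0}\cdots a_d^{k_d}\ \in[0,1],
\]
because the unrestricted sum equals $\prod_i(1-a_i)^{-1}$. So $\mathcal I_\ell$ sends every monomial into $[0,1]$.

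Write $Q(1,\dots,1)-\mathcal I_0\cdots\mathcal I_{m-1}Q=\sum_{\ell<m}T_\ell$, where $T_\ell$ is obtained by applying $\mathcal I_0\cdots\mathcal I_{\ell-1}$, and the difference between evaluation at $z_\ell=1$ and $\mathcal I_\ell$, to
\[
Q(z_0,\dots,z_\ell,1,\dots,1)=\Pi\Bigl(G_{\ell+1}+z_\ell D_\ell+\sum_{i<\ell}z_iD_i\Bigr).
\]
Then $|T_\ell|$ is at most the sum of the absolute coefficients of those monomials whose degree in $z_\ell$ exceeds $2^\ell$. Expanding the product measure, the coefficient of $\prod_{i<\ell}z_i^{k_i}$ is a polynomial in $z_\ell$ bounded by
\[
\|G_{\ell+1}+z_\ell D_\ell\|^n\prod_{i<\ell}\frac{(n\|D_i\|)^{k_i}}{k_i!}.
\]
Here we used that a measure of total mass one has norm at least one. For $i<\bar m$ we have $n\|D_i\|\le2nw_{i+1}\le8\cdot2^i/A$. Cauchy's estimate on a circle of radius $R\ge2$ now yields
\[
|T_\ell|\le\exp(8\cdot2^\ell/A)\ R^{-2^\ell}\sup_{|z|=R}\|G_{\ell+1}+zD_\ell\|^n.
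\]
For $\ell<\bar m$ take $R=A/8$. The supremum is at most $\exp(2^\ell)$, so $|T_\ell|\le(8e^2/A)^{2^\ell}$. These terms sum to at most $16e^2/A$.

The term $\ell=\bar m$ occurs only if $G_{\ell+1}=F_0$. Let $f_0,f_1$ be densities of $F_0,F_1$ with respect to $F_0+F_1$. Apply $|a+b|\le a+\operatorname{Re}b+|b|^2/(2a)$ with $a=(f_0+f_1)/2$ and $b=(z-\frac12)(f_1-f_0)$. Integration gives
\[
\|F_0+z(F_1-F_0)\|\le1+2|z-\tfrac12|^2H^2(F_0,F_1)\le1+8|z-\tfrac12|^2Ir^2.
\]
Also $\|G_\ell-F_1\|\le2w_\ell$. With $R=8$, and since $578Inr^2\le Bnr^2\le2^\ell$,
\[
|T_\ell|\le\exp\bigl(40\cdot2^\ell/A+578Inr^2\bigr)\,8^{-2^\ell}\le(e^2/8)^{2^\ell}\le0.93^B.
\]

Finally, $|\Pi(F_1)-\Pi(G_0)|\le nw_0\le2/A$. Together with (\ref{interp}), these bounds give $|\Pi(F_1)|\le\eta/\mathcal E_n(Cr)+\gamma/2$, and (\ref{reduce}) completes the proof. $\Box$

\section{A MATCHING CONSTRUCTION}

Fix $n\ge2$ and a target radius $\rho\in[n^{-1/2},1]$. Put $n_1\triangleq\lfloor n/2\rfloor$, $n_2\triangleq n-n_1$ and $\nu\triangleq\sqrt{1-\delta}$. Each $\theta$ is submitted to two tests. The {\em shape test} uses the first $n_1$ residuals and controls all directions but the scale. The {\em scale test} uses the others. All auxiliary random variables are independent of each other and of the data, and the same ones are used for every $\theta$.

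\paragraph{The shape test.}
Enumerate, by $i=1,2,\dots$, the pairs consisting of a nonzero rational $a$ and a finite rational vector $b$. For the $i$th pair let
\[
f_t\triangleq Z_t(\theta)^{\mathrm ia},\qquad
g_t\triangleq\exp\Bigl(\mathrm i\sum_{1\le s<t}b_sX_{t-s}^2\Bigr),\qquad
S_i(\theta)\triangleq\frac1{n_1}\sum_{t=1}^{n_1}(f_t-\bar f)g_t.
\]
Here $\mathrm i$ is the imaginary unit, $0^{\mathrm ia}\triangleq0$, the vector $b$ is padded with zeros, and $\bar f$ is the mean of $f_1,\dots,f_{n_1}$. Let $S(\theta)\triangleq\sum_i2^{-i}|S_i(\theta)|$.

As in ScoPe, a permutation $\pi$ of $\{1,\dots,n_1\}$ defines a new trajectory, obtained by driving the model $\theta$ with the permuted residuals. Let $S(\theta,\pi)$ be the statistic of that trajectory. With $U$ uniform on $(0,1)$, accept $\theta$ if
\begin{equation}\label{rank}
\#\{\pi:S(\theta,\pi)<S(\theta)\}+U\,\#\{\pi:S(\theta,\pi)=S(\theta)\}\le\nu\,n_1!.
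\end{equation}

\paragraph{The scale test.}
We turn the residuals into many almost fair random signs, and combine these so that their biases multiply. Each sign comes from a bounded bet on a mean, in the spirit of Waudby-Smith and Ramdas (2024). The combination uses linear codes, an idea taken from randomness extraction (Chor et al., 1985; Lacharme, 2008).

In this section $m$ is defined by $2^{m-1}\le n\rho^2<2^m$. Fix a multiple $k$ of $20$ with $2^{1-k/5}\le\min\{1/2,1-\nu\}$. For $0\le\ell<m$, {\em level} $\ell$ consists of $k_\ell\triangleq k2^\ell$ {\em accounts}, each with threshold $x_\ell\triangleq n\rho/2^\ell\ge1/\rho$. The total number $N$ of accounts satisfies $n\rho^2\le N\le2kn\rho^2$. An account is {\em eligible} for $z\ge0$ if its threshold is at least $z$. Let $J(z)$ count the eligible accounts.

For each $t>n_1$ draw a uniformly random ordering of all accounts. The first account that is eligible for $Z_t(\theta)$, if there is one, receives the payoff
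\[
y_t\triangleq\lambda\,J(Z_t(\theta))\,(Z_t(\theta)-1),\qquad\lambda\triangleq1/(2^{10}kn\rho).
\]
If $\ell$ is the last eligible level, then $|y_t|\le2\lambda k_\ell x_\ell=2^{-9}$. Balances start at zero, and the recipient updates its balance by $M\leftarrow M+(1-M^2)y_t$. This multiplies $1+M$ by $1+(1-M)y_t$ and $1-M$ by $1-(1+M)y_t$. Hence $|M|<1$, and the log-odds $O\triangleq\log\frac{1+M}{1-M}$ changes by an amount $\Delta O$ with
\begin{equation}\label{odds}
|\Delta O-2y_t|\le4y_t^2.
\end{equation}
Let $M_j$ and $O_j$ be the final values for account $j$. Its sign is $\xi_j\triangleq\operatorname{sign}(O_j+V_j)$, where $V_j$ is standard logistic. Given the payoffs, $\xi_j$ has mean $M_j$.

For each level we need a function $\Phi_\ell$ on $\{\pm1\}^{k_\ell}$ with three properties.
\begin{itemize}
\item[(C1)] {\em Its values lie between $-\min\{1,(1-\nu)/\nu\}$ and $1$.}
\item[(C2)] {\em Its multilinear expansion contains only monomials of degree at least $k_\ell/10$.}
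\item[(C3)] {\em It equals $1$ whenever at least $19/20$ of its arguments agree.}
\end{itemize}
The binary entropies of $1/10$ and $1/20$ are below $0.47$ and $0.29$. By the Gilbert--Varshamov bound, there is a binary linear code $\mathcal C$ of length $k_\ell$, dimension $k_\ell/2$ and minimum weight at least $k_\ell/10$. Identify signs with bits, and let $\mathcal S$ be the set of words within Hamming distance $k_\ell/20$ of $\mathcal C^\perp\cup(\mathcal C^\perp+\mathbf 1)$. Its density $s$ is at most $2^{1-k_\ell/5}$. Thus $\Phi_\ell\triangleq(\mathbb I_{\mathcal S}-s)/(1-s)$ satisfies (C1) and (C3). It has mean zero and is invariant under $\mathcal C^\perp$, so its Fourier transform is supported on $\mathcal C\setminus\{0\}$. This gives (C2).

Apply each $\Phi_\ell$ to the signs of its level, and let $\Psi(\theta)\triangleq\prod_{\ell<m}\Phi_\ell$. By (C1), $\nu(1-\Psi(\theta))\in[0,1]$. With $U'$ uniform on $(0,1)$, accept $\theta$ if $U'<\nu(1-\Psi(\theta))$.

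Let $\widehat\Theta_n(\rho)$ be the set of parameters in $\Theta$ that both tests accept.

\begin{theorem}\label{upper}
Assume (M1) and (M2).
\begin{itemize}
\item[(a)] For all $n\ge2$, all $\rho\in[n^{-1/2},1]$ and all $u$, we have $\eta_u(\widehat\Theta_n(\rho))\le\mathcal E_n(\rho)$.
\item[(b)] If (U1) and (U2) also hold, then $\rad(\widehat\Theta_n(\rho))=O_P(\rho)$ under $\PP_{\theta^*,F_0}$, for every sequence $\rho=\rho(n)\in[n^{-1/2},1]$.
\end{itemize}
\end{theorem}

\subsubsection*{Proof of Theorem \ref{upper}(a)}
Work under $\PP_{\theta,F}$, with $F\in\mathcal F_u$, and test this $\theta$. Then $S(\theta,\pi)$ is a fixed function of $(\eps^2_{\pi(1)},\dots,\eps^2_{\pi(n_1)})$. By exchangeability, the left side of (\ref{rank}) is uniform on $(0,n_1!)$, so the shape test accepts with probability $\nu$. The two tests use disjoint innovations and are independent. The coverage probability is therefore $(1-\delta)(1-\E\Psi)$, and it remains to bound $\E\Psi$.

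Let $A_t$ be the recipient at time $t$, with $A_t\triangleq0$ if there is none. Let $P_j\triangleq\PP(A_t=j)$, and let $N_j$ be the number of payoffs received by account $j$. We have $P_j>0$, since all thresholds are at least one. If $j$ is in level $\ell$, the factor $J$ cancels the selection probability, and
\[
\mu_j\triangleq\E[y_t\,\mathbb I(A_t=j)]=\lambda\,\E[(\eps_t^2-1)\,\mathbb I(\eps_t^2\le x_\ell)],\qquad|\mu_j|\le\lambda u(x_\ell).
\]
Conditionally on all the recipients, the payoffs are independent, and hence so are the signs. Each payoff to $j$ changes the conditional mean of its balance by at most $|\mu_j|/P_j$. The conditional mean of $\xi_j$ is thus at most $B_j\triangleq N_j|\mu_j|/P_j$ in absolute value. For any set $\mathcal J$ of accounts, the multinomial moments satisfy $\E\prod_{j\in\mathcal J}N_j\le\prod_{j\in\mathcal J}nP_j$. Consequently,
\begin{equation}\label{mult}
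\E\prod_{j\in\mathcal J}B_j\le\prod_{j\in\mathcal J}n|\mu_j|.
\end{equation}

Put $b_\ell\triangleq u(x_\ell)/\rho$, so that $n|\mu_j|\le2^{-10}b_\ell$ in level $\ell$. The conditional mean of $\Psi$ factorizes over the levels. If $b_\ell\ge1$, bound the factor by one. Otherwise expand $\Phi_\ell$ into at most $2^{k_\ell}$ monomials, whose coefficients are at most one in absolute value. By (C2) and (\ref{mult}),
\[
|\E\Psi|\le\prod_{\ell:\,b_\ell<1}2^{k_\ell}(2^{-10}b_\ell)^{k_\ell/10}\le\prod_{\ell<m}\min\{1,b_\ell\}^{2^\ell}\le\mathcal E_n(\rho).
\]
The last step uses $n\rho^2<2^m$ and $u(x_\ell)\le u(n\rho/j)$ for $j\ge2^\ell$. $\Box$

\subsubsection*{Proof of Theorem \ref{upper}(b)}
We show that the shape test leaves only a thin tube around the scale direction, and that the scale test cuts this tube to length $O_P(\rho)$.

For $\theta\in\Theta$ put $c=c(\theta)\triangleq\omega/\omega^*$ and $\bar\theta\triangleq\theta^{[1/c]}$. The convex hull $\bar\Theta$ of these points is a compact subset of $\mathcal O\cap\{\omega=\omega^*\}$. Let $W_t\triangleq\sup_{\bar\Theta}\|\nabla\log h_t\|$ and $\zeta_t(\theta)\triangleq\log h_t(\theta^*)-\log h_t(\theta)$. By (G3), a.s.\ and uniformly on $\Theta$,
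\begin{equation}\label{resid}
Z_t(\theta)=c^{-1}\eps_t^2\exp\bigl(\zeta_t(\bar\theta)+O(\kappa^t)\bigr),\qquad|\zeta_t(\bar\theta)|\le W_t\|\bar\theta-\theta^*\|.
\end{equation}

\medskip\noindent{\em Step 1: a deterministic critical value.}
Fix the data, $\theta$ and $i$, and let $\pi$ be uniformly random. Let $\bar f_t$ be the mean of $f_{\pi(t)},\dots,f_{\pi(n_1)}$. Along the permuted trajectory, $g_t$ depends only on $\pi(1),\dots,\pi(t-1)$. So the terms $(f_{\pi(t)}-\bar f_t)g_t$ are martingale differences with second moments at most one. Sampling without replacement gives $\E|\bar f_t-\bar f|^2\le1/(n_1-t+1)$.

These two bounds show that the permuted version of $|S_i|$ has mean at most $3/\sqrt{n_1}$, and then so does $S(\theta,\pi)$. If $\theta$ passes (\ref{rank}), a fraction at least $1-\nu$ of the permutations has $S(\theta,\pi)\ge S(\theta)$. By Markov's inequality,
\begin{equation}\label{crit}
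S(\theta)\le\frac3{(1-\nu)\sqrt{n_1}}.
\end{equation}

\medskip\noindent{\em Step 2: the tube.}
Define $\widetilde S_i(\bar\theta)$ like $S_i$, with $\eps_t^2e^{\zeta_t(\bar\theta)}$ in place of $Z_t$ and $\widetilde g_t\triangleq\exp(\mathrm i\sum_{s\ge1}b_s\widetilde X_{t-s}^2)$ in place of $g_t$. The factor $c^{-1}$ in (\ref{resid}) only changes a phase. Hence $|S_i(\theta)|=|\widetilde S_i(\bar\theta)|+O(1/n)$, a.s.\ and uniformly in $\theta$.

By (G1) and the ergodic theorem for continuous random functions with an integrable supremum (Ranga Rao, 1962), $\widetilde S_i$ and its gradient converge a.s., uniformly on $\bar\Theta$, to
\[
\tau_i(\bar\theta)\triangleq\varphi(a)\,\E\bigl[(e^{\mathrm ia\zeta_0(\bar\theta)}-\E e^{\mathrm ia\zeta_0(\bar\theta)})\,\widetilde g_0\bigr]
\]
and its continuous gradient. Here $\varphi(a)\triangleq\E[(\eps_0^2)^{\mathrm ia}]$ is nonzero for small $a$. By Fourier uniqueness and martingale convergence, an integrable function of $\widetilde X_{-1}^2,\widetilde X_{-2}^2,\dots$ that is orthogonal to every $\widetilde g_0$ vanishes a.s. We use this twice.

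First, suppose that $\tau_i(\bar\theta)=0$ for all $i$. Then $e^{\mathrm ia\zeta_0(\bar\theta)}$ is a.s.\ constant for all small rational $a$, so $\zeta_0(\bar\theta)$ is a constant, say $\log c'$. By (G2), $\bar\theta^{[c']}=\theta^*$. The first coordinates give $c'=1$, so $\bar\theta=\theta^*$.

Second, suppose that $v$ has first coordinate zero and $v\tr\nabla\tau_i(\theta^*)=0$ for all $i$. Then $v\tr\nabla\log h_0(\theta^*)$ is constant. The vector $v^*\triangleq(\omega^*,\alpha_1^*,\dots,\alpha_p^*,0,\dots,0)$ satisfies $(v^*)\tr\nabla\log h_0(\theta^*)=1$. By (G2), $v$ is a multiple of $v^*$, and so $v=0$.

Thus finitely many $\tau_i$ have a jointly injective derivative at $\theta^*$ along $\{\omega=\omega^*\}$. For these indices, the convergence of the gradients shows that $\max_i|\widetilde S_i(\bar\theta)-\widetilde S_i(\theta^*)|$ is eventually at least a positive constant times $\|\bar\theta-\theta^*\|$, on a fixed neighborhood of $\theta^*$ in $\bar\Theta$. Outside this neighborhood, compactness gives finitely many indices for which $\max_i|\tau_i|$ is bounded away from zero. Finally, $\widetilde S_i(\theta^*)=O_P(n^{-1/2})$, because the variables $(\eps_t^2)^{\mathrm ia}-\varphi(a)$ are bounded, centered and independent of the past. With (\ref{crit}), we conclude that
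\begin{equation}\label{tube}
\sup_{\theta\in\widehat\Theta_n(\rho)}\|\bar\theta-\theta^*\|=O_P(n^{-1/2}).
\end{equation}

\medskip\noindent{\em Step 3: the accounts, uniformly over the tube.}
Fix $D>0$ and consider all $\theta\in\Theta$ with $\|\bar\theta-\theta^*\|\le D/\sqrt n$. Below, $K$ and $K_0$ denote constants that do not depend on $n$, $\rho$, $\theta$ or the account. Put $d_t\triangleq(DW_t+1)/\sqrt n$. By (G1) and (\ref{resid}), with probability tending to one we have, for all $n_1<t\le n$ and all these $\theta$,
\[
d_t\le1,\qquad Z_t(\theta)\le\bar Z_t\triangleq K_0\eps_t^2,\qquad|Z_t(\theta)-\eps_t^2/c|\le Kd_t\eps_t^2.
\]

Call $t$ {\em exceptional} if $\bar Z_t>x_{m-1}$, which implies $\rho\bar Z_t>1$. Let $\chi_{tj}$ indicate that account $j$ is first in the ordering of time $t$. At a nonexceptional time that account is the recipient for every $\theta$, and its payoff is $\lambda N(Z_t(\theta)-1)$, where $\lambda N\le\rho$.

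We compare the actual payoffs to $j$ with the idealized payoffs $\chi_{tj}\lambda N(\eps_t^2/c-1)$, whose sum over $n_1<t\le n$ has mean $\lambda n_2(1/c-1)$. At an exceptional time, the idealized payoff is at most $K\chi_{tj}\rho^2(1+\eps_t^4)$ in absolute value, and an actual payoff changes $O_j$ by at most one. On the above event, (\ref{odds}) therefore gives
\begin{equation}\label{drift}
\bigl|O_j(\theta)+V_j-2\lambda n_2(1/c-1)\bigr|\le K(R_j+R_j').
\end{equation}
Here $R_j'$ counts the exceptional times at which $j$ would be the recipient of some $z\in[0,\bar Z_t]$, and
\[
R_j\triangleq\lambda\Bigl|\sum_t(N\chi_{tj}\eps_t^2-1)\Bigr|+\lambda\Bigl|\sum_t(N\chi_{tj}-1)\Bigr|
+\sum_t\chi_{tj}\bigl(\lambda Nd_t\eps_t^2+\rho^2(1+\eps_t^4)\bigr)+|V_j|.
\]
Neither quantity depends on $\theta$. We show that their averages within a level are $O_P(1)$, simultaneously over all levels.

Since $W_t$ is independent of $\eps_t$,
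\[
\E R_j\le K\bigl(\lambda\sqrt{nN}+\lambda\sqrt n+n\rho^2/N+1\bigr)\le K.
\]
Number the accounts level by level. The variables $R_1,\dots,R_N$ are exchangeable, so their running averages form a nonnegative reverse martingale. By Doob's inequality the largest running average is $O_P(1)$. Level $\ell$ contains at least half of the accounts in levels $0,\dots,\ell$, so the largest level average is $O_P(1)$ too.

For $R_j'$, fix a level $\ell$ and an exceptional time. Only the first account of this level in the ordering can be a recipient. The eligible set shrinks as $z$ grows, so if this account receives some $z\le\bar Z_t$, it also receives $z^*\triangleq\min\{\bar Z_t,x_\ell\}$. Given $\bar Z_t$, this has probability $k_\ell/J(z^*)$. As $x_{m-1}\le z^*\le x_0$, the last level eligible for $z^*$ has threshold below $2z^*$, whence $J(z^*)\ge kn\rho/(2\bar Z_t)$. The sum of $R_j'$ over level $\ell$ is thus binomial, with mean at most
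\[
\frac{2k_\ell}{k\rho}\,\E[\bar Z_t\,\mathbb I(\rho\bar Z_t>1)]\le\frac{2k_\ell}k\,\E[\bar Z_t^2]\le Kk_\ell.
\]
By Chebyshev's inequality, the level average exceeds $K+x$ with probability at most $K/(x^2k_\ell)$. This is summable over $\ell$, as required.

\medskip\noindent{\em Step 4: conclusion.}
Let $Y_n=O_P(1)$ be twenty times the largest level average of the right side of (\ref{drift}). In each level, at least $19/20$ of the accounts have a right side at most $Y_n$. Also $2\lambda n_2\ge1/(2^{10}k\rho)$. If $|1/c-1|>2^{10}kY_n\rho$, all these accounts produce the sign of $1/c-1$. Then $\Psi(\theta)=1$ by (C3), and $\theta$ is rejected.

Since $c$ is bounded on $\Theta$, the accepted parameters in the tube satisfy $|c-1|=O_P(\rho)$ uniformly. As $D$ is arbitrary and $\rho\ge n^{-1/2}$, the claim follows from (\ref{tube}). $\Box$

\section{OPTIMAL RATES AND EXAMPLES}

Given tolerances $\eta_n\ge0$, define the {\em critical radius}
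\[
\rho_n\triangleq\inf\{\rho\in[n^{-1/2},1]:\mathcal E_n(\rho)\le\eta_n\},\qquad\inf\emptyset\triangleq1.
\]

\begin{corollary}\label{rate}
Assume (M1), (M2), (L1), (L2), (U1) and (U2), where $u$ may depend on $n$, and let $\eta_n\to0$. There are regions with coverage error at most $\eta_n$ and radius $O_P(\rho_n)$. Conversely, for each $\gamma\in(0,1)$ there is $b>0$ such that all regions with coverage error at most $\eta_n$ satisfy
\[
\liminf_{n\to\infty}\ \PP_{\theta^*,F_0}\bigl(\rad(\widehat\Theta_n)\ge b\rho_n\bigr)\ge1-\delta-2\gamma.
\]
\end{corollary}

\subsubsection*{Proof of Corollary \ref{rate}}
If $\rho_n<1$, use Theorem \ref{upper} with $\rho=\min\{2\rho_n,1\}$. Otherwise return $\Theta$ with probability $1-\delta$ and the empty set with probability $\delta$.

For the converse, note that $\|\theta_r-\theta^*\|\ge r\omega^*$. Fix $0<a<\min\{r_0,\gamma/C\}$ and put $r=a\rho_n$. If $r\ge n^{-1/2}$, then $\mathcal E_n(Cr/\gamma)>\eta_n$. Either $\mathcal E_n(Cr)=1$, or its first factor is below one, in which case $\mathcal E_n(Cr/\gamma)\le\gamma\,\mathcal E_n(Cr)$. So $\eta_n/\mathcal E_n(Cr)\le\max\{\eta_n,\gamma\}$, and Theorem \ref{lower} applies.

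If $a\rho_n<n^{-1/2}$, use instead $r=a'n^{-1/2}$ with a small constant $a'$. Then
$|\Pi(F_1)|\le|\Pi(F_0)|+\sqrt n\,H(F_0,F_1)\le\eta_n+2a'\sqrt I$,
and (\ref{reduce}) gives the claim. $\Box$

\medskip
Table \ref{tab} lists the critical radii of common classes. Its entries come from
\begin{equation}\label{Lam}
\Lambda_n(\rho)\triangleq-\log\mathcal E_n(\rho)=\sum_{1\le j\le n\rho^2}\log_+\frac{\rho}{u(n\rho/j)}.
\end{equation}
In the first row each term is zero or infinite. In the next three rows, for small $\rho$, the $j$th term has order $n\rho/j$, $\sqrt{n\rho/j}$ and $\log(1/\rho)+\log(n\rho^2/j)$, respectively. In the last row it is a constant times $\log_+(j_0/j)$, with $j_0=n(\rho^s/K^2)^{1/(s-2)}$, and the listed order of $\Lambda_n$ holds once $j_0\ge2$.

\begin{table}[ht]
\centering\small
\caption{Orders of the optimal radius, to be capped at one. Here $L\triangleq\log(1/\eta_n)\to\infty$, $K\ge2$ is fixed, and $\bar x$ may depend on $n$. The first row also covers $\eta_n=0$.}\label{tab}
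\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
{\bf Noise} & $u(x)$ & $\Lambda_n(\rho)$, small $\rho$ & $\rho_n$\\\hline
Bounded, $\eps^2\le\bar x$ & $K\,\mathbb I(x<\bar x)$ & $\infty$ if $n\rho\ge\bar x$, else $0$ & $n^{-1/2}+\bar x/n$\\
Gaussian tails & $Ke^{-x/K}$ & $n\rho\log(en\rho^2)$ & $n^{-1/2}+L/(n\log(e+L^2/n))$\\
Laplacian or logistic tails & $Ke^{-\sqrt x/K}$ & $n\rho^{3/2}$ & $n^{-1/2}+(L/n)^{2/3}$\\
Tail index $s>4$ & $Kx^{1-s/2}$ & $n\rho^2\log(1/\rho)$ & $n^{-1/2}+\sqrt{L/(n\log(e+n/L))}$\\
Tail index $2<s\le4$ & $Kx^{1-s/2}$ & $n\rho^{s/(s-2)}$ & $(L/n)^{1-2/s}$
\end{tabular}
\end{table}

For Gaussian tails, consistency is thus possible precisely when $L=o(n\log n)$. In the last three rows the condition is $L=o(n)$. The dividing line is the {\em logarithmic integral} known from the theory of quasi-analytic functions (Koosis, 1988).

\begin{corollary}\label{three}
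Assume (M1), (M2), (L1), (L2), (U1) and (U2), with a fixed $u$ that tends to zero. Consider consistent sequences of regions, and their coverage errors for all large $n$.
\begin{itemize}
\item[(a)] The error can be zero if and only if $u(x)=0$ for some $x$.
\item[(b)] The error can be at most $e^{-bn}$, for some $b>0$, if and only if
\[
\int_1^\infty\frac{\log_+(1/u(x))}{x^2}\,dx=\infty.
\]
In that case it can decay faster than every exponential.
\item[(c)] Any tolerance $\eta_n\to0$ with $\log(1/\eta_n)=o(n)$ can be met.
\end{itemize}
\end{corollary}

\subsubsection*{Proof of Corollary \ref{three}}
By Corollary \ref{rate}, consistency is possible if and only if $\rho_n\to0$. This means that, for each fixed $\rho\in(0,1)$, eventually $\Lambda_n(\rho)\ge\log(1/\eta_n)$. Part (a) follows because $\Lambda_n(\rho)=\infty$ exactly when $u(n\rho)=0$.

The terms of (\ref{Lam}) are the values of a nonincreasing function at the points $j/n$. Comparison with its integral gives
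\[
\lim_{n\to\infty}\frac{\Lambda_n(\rho)}n=\rho\int_{1/\rho}^\infty\frac{\log_+(\rho/u(x))}{x^2}\,dx.
\]
This limit is positive, which proves (c). If the integral in (b) is finite, the limit tends to zero with $\rho$, so no $b>0$ is possible. If that integral diverges, the limit is infinite for every $\rho$. We can then let $\rho\to0$ so slowly that $\Lambda_n(\rho)/n\to\infty$, and apply Theorem \ref{upper}. $\Box$

\medskip
Several comments are in order.
\begin{itemize}
\item[(i)] ScoPe is exact over all noise laws. Theorem \ref{lower} with $u\equiv2$ shows that, under (M1), (M2) and (L2), it is {\em not consistent}. No change of statistic can repair this while keeping exactness, even over a sub-Gaussian class satisfying (L1). This zero-error endpoint is the GARCH counterpart of Hoeffding's theorem. What is new here is the quantitative curve (\ref{En}).
\item[(ii)] The cost comes from controlling {\em overcoverage}. If $u(x)\le K/x$, then $\mathcal E_n(D/\sqrt n)\le K/D^2$. Running the construction at level $1-\delta/2$ with $D^2\ge\max\{1,2K/\delta\}$ gives coverage at least $1-\delta$ for $n\ge\max\{2,D^2\}$. Under (U1) and (U2) its radius is $O_P(n^{-1/2})$.
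\item[(iii)] The construction {\em adapts} to the tail. At any noise law $F$, its error is at most (\ref{En}) evaluated with $u=u_F$. This guarantee needs neither stationarity nor a fourth moment.
\item[(iv)] The construction is meant to prove sharpness. It uses all permutations and large constants, and it may be empty or miss the quasi-maximum likelihood estimate. The lower bound also applies to regions without these defects.
\end{itemize}

\section{CONCLUSIONS}

For regular GARCH models with known initial conditions, the product (\ref{En}) determines, up to constant factors, the smallest radius that a prescribed coverage error permits. Over a tail class with unbounded noise, exact regions cannot shrink to the true parameter. A very small tolerance restores consistency, and the tolerance can be exponentially small precisely when a logarithmic integral of the tail bound diverges. Sharp constants, a practical optimal method, and the optimal radius when the true noise has no fourth moment are not settled here.

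\subsubsection*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann.\ Math.\ Statist.}, 27.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\em Bernoulli}, 9.

Bertanha, M. and Moreira, M.~J. (2020). Impossible inference in econometrics: theory and applications. {\em J.\ Econometrics}, 218. arXiv:1612.02024.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\em J.\ Econometrics}, 31.

Calonico, S., Cattaneo, M.~D. and Farrell, M.~H. (2022). Coverage error optimal confidence intervals for local polynomial regression. {\em Bernoulli}, 28. arXiv:1808.01398.

Chor, B., Goldreich, O., H{\aa}stad, J., Friedman, J., Rudich, S. and Smolensky, R. (1985). The bit extraction problem or $t$-resilient functions. {\em FOCS}.

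Cs\'aji, B.~Cs. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. {\em AISTATS}. arXiv:1807.08390.

Cs\'aji, B.~Cs., Campi, M.~C. and Weyer, E. (2015). Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. {\em IEEE Trans.\ Signal Process.}, 63.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. {\em Ann.\ Statist.}, 44. arXiv:1509.05845.

Drost, F.~C. and Klaassen, C.~A.~J. (1997). Efficient estimation in semiparametric GARCH models. {\em J.\ Econometrics}, 81.

Engle, R.~F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\em Econometrica}, 50.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\em Bernoulli}, 10.

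Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. {\em Ann.\ Statist.}, 23.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. {\em Ann.\ Statist.}, 5, 278--291.

Koosis, P. (1988). {\em The Logarithmic Integral I}. Cambridge University Press.

Lacharme, P. (2008). Post-processing functions for a biased physical random number generator. {\em Fast Software Encryption}.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab.\ Theory Related Fields}, 113.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. {\em Ann.\ Math.\ Statist.}, 33.

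Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. {\em Ann.\ Statist.}, 28, 756--778.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. {\em J.\ R.\ Stat.\ Soc.\ B}, 86.
\par}

\end{document}
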